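\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cls}{\mathfrak{M}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Logarithmic Regret for $Q$-learning with Linear Function Approximation\\ Requires Knowing the Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Du, Luo, Wang and Zhang~\cite{du2019} showed that polynomially many trajectories suffice for reinforcement learning when the optimal $Q$-function is linear, the suboptimality gap is $\gamma$, and a low variance condition holds with constant $C$. They asked whether this setting admits $\log T$ regret, as tabular MDPs do. The tabular algorithms attain that rate without being told the gap.

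We show that the answer is yes for a learner that is told $\gamma$ and $C$, and no if either one is withheld. We also find the exact price. Up to logarithms and to polynomial factors in the dimension, horizon and number of actions, a learner told neither parameter can have regret $\gamma^{-\mu}C^{\nu}T^{\alpha}$ if and only if $\alpha\ge\max\{2/(2+\mu),1/(1+\nu)\}$. The lower bound holds with two actions and known transitions. With deterministic transitions, $K$ actions and dimension $d$, regret of order $\log T$ is possible without the gap, but its optimal coefficient is $d^{\Theta(K)}$, even on instances whose gap is inverse polynomial.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A suboptimality gap makes reinforcement learning easier, and usually the learner benefits without knowing how large the gap is. In tabular MDPs~\cite{simchowitz2019,yang2021} and in linear MDPs~\cite{he2021}, standard optimistic algorithms have regret logarithmic in the number of episodes $T$. The gap appears in their analysis and nowhere in their input.

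If only the optimal $Q$-function is linear, the gap plays a larger role, since learning without it takes exponentially many samples~\cite{weisz2021a,weisz2022}. Du et al.~\cite{du2019} obtained polynomial sample complexity from a gap $\gamma$ and a low variance condition with constant $C$. Their algorithm, Difference Maximization $Q$-learning (DMQ), stops exploring when a test for distribution shift passes. The thresholds of that test are set from $\gamma$ and $C$. Citing the tabular results, they posed the following problem.
\begin{center}
\emph{Is $\log T$ regret possible under a linear $Q^*$, a gap and the low variance condition?}
\end{center}

\paragraph{Our Contributions}
We answer this question for every choice of which parameters the learner is told.
\begin{thm}[Main Theorem (informal)]
A learner that is told $\gamma$ and $C$ can achieve regret about $(C/\gamma^2)\log T$. A learner that is told neither can achieve regret about $\gamma^{-\mu}C^\nu T^\alpha$ if and only if
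\[
\alpha\ge\frac{2}{2+\mu}\qquad\text{and}\qquad\alpha\ge\frac{1}{1+\nu}.
\]
The first constraint remains if $C$ is revealed, and the second remains if $\gamma$ is revealed. Both apply to MDPs with two actions.
\end{thm}
Here ``about'' hides logarithms and polynomial factors in the dimension $d$, the horizon $H$ and the number of actions $K$. In particular, the analogue of the tabular theorem is false. Without the gap as an input, no algorithm has regret $\poly(d,H,K,C,1/\gamma,\log T)$. Keeping the factor $C/\gamma^2$ costs $\sqrt T$, and the tabular factor $1/\gamma$ costs at least $T^{2/3}$.

We also identify two situations in which the parameters are not needed. The first is that of deterministic transitions and a bounded number of actions. There the best coefficient of $\log T$ is $d^{\Theta(K)}$. The second is that every state has a unique optimal action.

The lower bounds compare an easy MDP with a family of hard ones. In the easy MDP a safe first action is best by a wide margin, and all later actions are tied. In a hard MDP, another first action leads to a larger reward for an agent that knows a secret. We arrange that telling the two apart takes about $C/\gamma^2$ unsafe episodes, where $C$ and $\gamma$ are the parameters of the \emph{hard} MDP. A learner must either pay for those episodes on the easy MDP, or miss the reward on the hard one.

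The main tool is a process that we call an \emph{attenuator}. It shrinks a low-rank value function to any prescribed scale, keeps its gaps proportional to that scale, and violates the Bellman equation for only a tiny fraction of the secrets. We build one with two actions by letting the agent bet on its distance to the secret.

\subsection{Organization}
Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:att} defines and constructs attenuators, and Section~\ref{sec:hard} turns them into MDPs. Section~\ref{sec:main} states the results. Section~\ref{sec:dis} lists open questions. The proofs are in the appendix.

\section{Related Work}
\label{sec:rel}
Logarithmic gap-dependent regret is known for tabular MDPs~\cite{simchowitz2019,yang2021} and for models with linear transitions~\cite{he2021,zhang2026}. These results rely on much more structure than a linear $Q^*$.

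For a linear $Q^*$, Wen and Van Roy~\cite{wen2013} need no gap, but their rewards and transitions are both deterministic. With noise, polynomial bounds are known under a gap together with low variance~\cite{du2019,wang2021}, deterministic transitions~\cite{du2020}, or the ability to revisit states~\cite{li2021}. All of these algorithms are tuned with the gap. Our algorithm for known parameters follows the recursion of~\cite{du2019,du2020}. Our algorithm for few actions uses the product of Bellman residuals from TensorPlan~\cite{weisz2021b,weisz2022}, which is a planner for a given target accuracy.

The closest lower bounds are the exponential sample complexity bounds of Weisz, Amortila and Szepesv\'ari~\cite{weisz2021a}, Wang, Wang and Kakade~\cite{wang2021}, and Weisz, Szepesv\'ari and Gy\"orgy~\cite{weisz2022}. They show that neither the gap nor the low variance condition can be dropped. We study what happens when both hold and their constants are unknown. We take the shrinking of values from~\cite{weisz2021a}, and the exchange of value for survival probability from~\cite{wang2021}. Our deterministic attenuator extends the bit-flipping game of~\cite{weisz2022} to larger alphabets, with essentially the same quadratic potential.

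Those constructions need a growing number of actions. They are also not tuned to make the hardness equal to $C/\gamma^2$, which the exact exponents require. In addition, a lower bound on the coefficient of $\log T$ requires that trying a secret give only noisy evidence about it.

Polynomial costs of adaptation are known in other problems, such as continuum-armed bandits of unknown smoothness~\cite{locatelli2018,hadiji2019}. Our comparison of one easy instance with many hard ones follows that literature and the standard change of measure for bandits~\cite{lattimore2020}.

\section{Preliminaries}
\label{sec:pre}
\paragraph{Notations}
Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_\Sigma^2=u^\top\Sigma u$.

\paragraph{Markov Decision Processes (MDPs)}
We use the model of~\cite{du2019}. An MDP has $H$ levels of states, a fixed start state $s_1$, and the action set $[K]$ with $K\ge2$. State spaces are standard Borel and all maps are measurable. Rewards may be random. They are nonnegative and sum to at most $1$ in every episode. The functions $V^\pi,V^*,Q^*$ have their usual meanings, and $\dist_h^\pi$ is the law of the state at level $h$ under $\pi$. Let $\gap(s,a)=V^*(s)-Q^*(s,a)$.

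\begin{asmp}[Gap]\label{a:gap}
Every $\gap(s,a)$ is either $0$ or at least $\gamma$, where $\gamma\in(0,1]$.
\end{asmp}
As in~\cite{du2019} and in the tabular literature, a state may have several optimal actions.

\begin{asmp}[Low Variance]\label{a:var}
For a constant $C\ge1$, every level $h$ and every deterministic policy $\pi$,
\[
\E_{s\sim\dist_h^\pi}\big[(V^*(s)-V^\pi(s))^2\big]\le C\big(\E_{s\sim\dist_h^\pi}[V^*(s)-V^\pi(s)]\big)^2 .
\]
\end{asmp}
Deterministic transitions give $C=1$.

\paragraph{Function Approximation}
The learner has a feature map $\phi$ from states to $\mathbb R^d$.
\begin{asmp}[Linear $Q^*$]\label{a:lin}
We have $\|\phi(s)\|\le1$ for all $s$. There are vectors with $\|\theta_h^a\|\le1$ such that $Q^*(s,a)=\phi(s)^\top\theta_h^a$ for every state $s$ at level $h$.
\end{asmp}
Let $\cls(C,\gamma)$ be the class of MDPs with features that satisfy Assumptions~\ref{a:gap}--\ref{a:lin}.

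\paragraph{Regret}
The expected regret of an algorithm on $M$ over $T\ge2$ episodes is
\[
R_T(M)=TV^*(s_1)-\E\sum_{t=1}^T\sum_{h=1}^H r_{t,h}=\E\sum_{t=1}^T\sum_{h=1}^H\gap(s_{t,h},a_{t,h}).
\]
Every algorithm receives $\phi,d,H,K$. It is \emph{told} $\gamma$ (or $C$) if it also receives that number. Our lower bounds hold even if it receives $T$ and the transition function. Our upper bounds need neither.

\begin{defn}
An algorithm has \emph{rate} $(\mu,\nu,\alpha)$ if, for one fixed polynomial,
\[
R_T(M)\le\poly\big(d,H,K,\log(CT/\gamma)\big)\cdot\gamma^{-\mu}C^{\nu}T^{\alpha}
\]
for all $C,\gamma,T$ and all $M\in\cls(C,\gamma)$.
\end{defn}

\section{Attenuators}
\label{sec:att}
We want values that start large and end small, although almost no reward is paid along the way. The next definition lists the properties we need.

\begin{defn}[Attenuator]
An attenuator with $K$ actions and floor $\tau\in(0,1)$ consists of finite layers of configurations $Z_1=\{z_1\},Z_2,\dots,Z_L$, transition probabilities $P(z'\mid z,a)$ from each layer to the next, scales $\rho(z)\in(0,1]$, a finite set $W$ of secrets, and values $F_w(z,a)\in[0,\rho(z)]$ for $w\in W$. It has parameters $(D,\epsilon,\Lambda,C_0)$, where $\Lambda\ge1$, if the following hold.
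\begin{enumerate}
\item[(A1)] We have $\rho(z_1)=1$ and $\max_aF_w(z_1,a)=1$ for all $w$. The scale never increases along a transition, and it is at most $\tau$ on $Z_L$.
\item[(A2)] The matrix $(F_w(z,a))$, with rows $(z,a)$ and columns $w$, has rank at most $D$.
\item[(A3)] For each $z\notin Z_L$ and each $a$, all but at most an $\epsilon$ fraction of the secrets satisfy
\[
F_w(z,a)=\sum_{z'}P(z'\mid z,a)\max_{a'}F_w(z',a').
\]
\item[(A4)] Two values $F_w(z,a)$ and $F_w(z,a')$ are equal or differ by at least $\max\{\rho(z),\tau\}/\Lambda$.
\item[(A5)] Along any path from $z_1$, the product of the transition probabilities is $0$ or at least $1/C_0$.
\end{enumerate}
\end{defn}
Only the values depend on the secret. The transitions and scales do not.

\paragraph{An Attenuator with Two Actions}
Let $m$ be large and let $W=\{0,1\}^m$. Write $A(x,y)$ for the number of coordinates on which $x$ and $y$ agree. Put
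\[
k=\lceil\sqrt m\rceil,\qquad \omega(j)=(j/m)^k,\qquad J=\{0,\dots,\lfloor3m/4\rfloor\},\qquad \xi=8m^4(3/4)^k,\qquad \rho_t=(2\xi)^t .
\]
Let $n$ be the least integer with $\rho_n\le\tau$. The process has rounds $t=0,\dots,n-1$, and a configuration records the whole history. Each round has a \emph{profile} $U:\{0,1\}^m\to\mathbb R$. In round $0$ the profile is the constant $1-\xi$. Round $t$ has $m+1$ steps.
\begin{enumerate}
\item \emph{Writing} ($m$ steps, scale $\rho_t$). The agent writes a word $x\in\{0,1\}^m$, one bit per step. Let $y$ consist of the bits written so far, including the current one, followed by the remaining bits of $w$. The value of the current action is
\begin{equation}\label{eq:write}
F_w=\rho_t\big(U(y)\,\omega(A(y,w))+\xi\big).
\end{equation}
After the last bit, the transition draws $j$ uniformly from $J$.
\item \emph{Betting} (one step, scale $\rho_{t+1}$). The action $a\in\{1,2\}$ selects the next profile
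\begin{equation}\label{eq:bet}
U'(y)=\frac12-\xi+\one[a=2]\cdot\frac{|J|\,U(x)\,\omega(j)}{2\xi}\Big(1-(A(x,y)-j)^2\Big).
\end{equation}
Its value is $F_w=\rho_{t+1}(U'(w)+\xi)$.
\end{enumerate}
Action $2$ is a bet that $A(x,w)=j$. Since $\max\{0,1-i^2\}=\one[i=0]$ for integers $i$, averaging the better action over $j$ reproduces $\omega(A(x,w))$ exactly, unless $A(x,w)>3m/4$. The function $\omega$ is tiny on $J$, so tiny bets are enough. This is what lets the scale drop.

\begin{lem}\label{lem:two}
For all large $m$ and all $\tau\in[2^{-m},1/2]$, this is an attenuator with two actions, with $\epsilon=e^{-m/8}$, and with $L,D,\Lambda,C_0\le2^{O(\sqrt m\log m)}$.
\end{lem}

\paragraph{A Deterministic Attenuator}
Let $q\ge2$ be a power of two, let $W=[q]^K$, and let $g(i)=\frac12\big(1+(1-i/K)^2\big)$. Apart from its layer, a configuration is one of two things. It is a \emph{box} $(\rho,X_1,\dots,X_K)$ with $\emptyset\ne X_i\subseteq[q]$, or a \emph{selection} $(\rho,x,S)$ with $x\in[q]^K$ and $S\subseteq[K]$. Its scale is $\rho$. With $E=\{i:x_i\ne w_i\}$, define the potential
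\[
G_w(\rho,X_1,\dots,X_K)=\rho\,g\big(|\{i:w_i\notin X_i\}|\big),\qquad
G_w(\rho,x,S)=\rho\,g(|S\cup E|)\,g(|S\setminus E|).
\]
The process starts at the box $(1,[q],\dots,[q])$. A configuration with $\rho\le\tau$ never changes again. Otherwise it moves through $n=\lceil2K\ln(1/\tau)\rceil$ rounds of the following form.
\begin{enumerate}
\item \emph{Halving} ($\log_2q$ steps for each $i\in[K]$). The set $X_i$ is split into two parts as evenly as possible, by a fixed rule. Action $1$ keeps the first part and the other actions keep the second. A singleton is left alone. At the end the box is a single word $x$. We identify it with the selection $(\rho,x,\emptyset)$, which has the same potential.
\item \emph{Selecting} ($K+1$ steps). An action $i\notin S$ adds $i$ to $S$. An action $i\in S$ produces the box of scale $\rho\,g(|S|)$ whose sides are $[q]\setminus\{x_l\}$ for $l\in S$ and $\{x_l\}$ for $l\notin S$. This box waits until the round ends.
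\end{enumerate}
Some action repeats within $K+1$ steps, so every round ends at a box. The last layer is one further step, in which nothing changes. We let $F_w(z,a)$ be the potential of the configuration that follows $z$ under $a$.

\begin{lem}\label{lem:det}
This is an attenuator with deterministic transitions, with $L=n(K\log_2q+K+1)+1$, and with parameters $D=(Kq)^4$, $\epsilon=q^{-K}$, $\Lambda=4K^4$ and $C_0=1$.
\end{lem}

\section{The Easy MDP and the Hard MDPs}
\label{sec:hard}
Fix $\sigma\in(0,1/2]$, $C_1\ge1$, and an attenuator with floor $\tau=\sigma/C_1$. We let values shrink until they reach the scale $\sigma$, and realize any further decay as a chance of leaving the attenuator. Thus $\sigma$ controls the gap and $C_1$ controls the low variance constant. Put
\[
H=L+1,\qquad d=KD+1,\qquad \Delta=\frac1{8dH},\qquad p(z)=\min\Big\{1,\frac{\max\{\rho(z),\tau\}}{\sigma}\Big\}.
\]

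\paragraph{Transitions}
Level $h\ge2$ consists of $Z_{h-1}$ and a sink, and each sink leads to the next sink. At $s_1$, action $1$ is \emph{safe} and leads to the sink. All other actions lead to $z_1$. From $(z,a)$ the next state is $z'$ with probability $P(z'\mid z,a)p(z')/p(z)$, and the sink otherwise.

\paragraph{Rewards}
Each pair has a \emph{bonus} $b(s,a)\in[-1,1]$. Its reward is $1/H$ with probability $\frac12+\frac{b(s,a)}{4d}$, and $0$ otherwise. In the easy MDP $M_0$, the safe action has bonus $1/2$ and all other bonuses are $0$. The hard MDP $M_w$ differs from $M_0$ only on configurations, where
\begin{equation}\label{eq:bonus}
b_w(z,a)=\frac1{p(z)}\Big(F_w(z,a)-\sum_{z'}P(z'\mid z,a)\max_{a'}F_w(z',a')\Big).
\end{equation}
The sum is empty for $z\in Z_L$.

\begin{lem}[Trade-off]\label{lem:trade}
There is one feature map of dimension $d$ under which $M_0\in\cls(1,\Delta)$ and $M_w\in\cls(C_0C_1,\,2\Delta\sigma/\Lambda)$ for all $w$. For every algorithm and every $T$,
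\begin{equation}\label{eq:trade}
R_T(M_0)+\max_wR_T(M_w)\ \ge\ \frac{\Delta T}{4}\exp\Big(-H\Big(H\epsilon+\frac{\sigma^2}{C_1}\Big)R_T(M_0)\Big).
\end{equation}
\end{lem}

\section{The Price of Unknown Parameters}
\label{sec:main}
We can now state the main result.

\begin{thm}[Achievable Rates]\label{thm:main}
Let $\mu,\nu\ge0$ and $\alpha\in[0,1]$.
\begin{enumerate}
\item An algorithm told $\gamma$ and $C$ can achieve $R_T=O\big(d^2HK\kappa\log^4(dHK\kappa)\log T\big)$, where $\kappa=C/\gamma^2$.
\item For $\nu\ge1$, an algorithm told only $C$ can have rate $(\mu,\nu,\alpha)$ if and only if $\alpha\ge2/(2+\mu)$.
\item For $\mu\ge2$, an algorithm told only $\gamma$ can have rate $(\mu,\nu,\alpha)$ if and only if $\alpha\ge1/(1+\nu)$.
\item An algorithm told neither can have rate $(\mu,\nu,\alpha)$ if and only if both inequalities hold.
\end{enumerate}
The inequalities remain necessary when the class is restricted to $K=2$. The inequality $\alpha\ge2/(2+\mu)$ also remains necessary when the class is instead restricted to deterministic transitions.
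\end{thm}

For deterministic transitions the lower bound has an explicit form, which covers all $T$ with one fixed family of MDPs.

\begin{thm}[Deterministic Transitions]\label{thm:detlb}
Let $K\ge2$, let $q\ge2$ be a power of two, and let $N=q^K$. There are MDPs $M_0\in\cls(1,\Delta)$ and $M_w\in\cls(1,\gamma)$, $w\in[q]^K$, with the same features and the same deterministic transitions, where
\[
d=K^5q^4+1,\qquad H=O(K^3\log^2q),\qquad \Delta=\frac1{8dH},\qquad \gamma=\frac{\Delta}{2K^4\sqrt N},
\]
on which every algorithm satisfies the following.
\begin{enumerate}
\item If $R_T(M_0)\le\min\{N/(2H^2),\,\Delta T/24\}$, then $\max_wR_T(M_w)\ge\Delta T/24$.
\item If $R_T(M_w)\le T^{o(1)}$ for every $w$, then $\liminf_{T\to\infty}R_T(M_0)/\ln T\ge N/(2H^2)$.
\end{enumerate}
\end{thm}

Take $q=2$ and $K$ large, so that $d,H,K$ and $1/\Delta$ are polylogarithmic in $1/\gamma$. Consider an algorithm with regret $\poly(d,H,K,1/\Delta)\log T$ on $M_0$. By the first part, it still has regret $\Omega(\Delta T)$ on an instance of gap at least $\gamma$ at
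\[
T=\exp\big(\gamma^{-2}/\mathrm{polylog}(1/\gamma)\big).
\]
Now fix $K$ and let $q$ grow. The second part gives the coefficient $d^{K/4-o(1)}$ on an instance whose gap is $d^{-1-o(1)}$. The next theorem shows that the exponent has the right order.

\begin{thm}[Few Actions]\label{thm:few}
An algorithm told neither parameter achieves $R_T\le(dHK/\gamma)^{O(K)}\log T$ on every MDP in $\cls(1,\gamma)$ that has deterministic transitions.
\end{thm}

The easy MDP has tied actions, and this cannot be avoided.

\begin{thm}[No Ties]\label{thm:ties}
An algorithm told neither parameter achieves $R_T\le\poly(d,H,K,C,1/\gamma)\log T$ on every MDP in $\cls(C,\gamma)$ in which each state has a unique optimal action.
\end{thm}

We sketch the proof of Theorem~\ref{thm:main}. Up to lower-order factors, $\sigma^2/C_1$ in~\eqref{eq:trade} equals $\gamma^2/C$ for the hard MDPs. So regret much below $C/\gamma^2$ on $M_0$ forces nearly linear regret on some $M_w$.

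For the converse, we show that under low variance a deterministic policy reaches each state at which the action matters with probability $0$ or at least $1/C$. Such states can be revisited, and an exactly optimal policy can be found in about $C/\gamma^2$ episodes. The matching algorithm explores for about $T^\alpha$ episodes, which is enough whenever $C/\gamma^2\le T^\alpha$. Thus no data-dependent rule for when to stop exploring has better exponents than a fixed schedule.

\section{Discussion}
\label{sec:dis}
Under a linear $Q^*$, knowing the gap and the low variance constant is the difference between logarithmic and polynomial regret. Several finer questions remain.

\paragraph{The Coefficient for Few Actions}
Theorems~\ref{thm:detlb} and~\ref{thm:few} determine the power of $d$ only up to a constant factor. We do not know whether the power of $1/\gamma$ must grow with $K$. The algorithm of Theorem~\ref{thm:few} solves a nonconvex problem, and we make no claim about its running time.

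\paragraph{Smaller Instances with Two Actions}
In the proof of Theorem~\ref{thm:main}, the dimension is polylogarithmic in $T$ for deterministic transitions, but only $T^{o(1)}$ for two actions. We have not tried to optimize it.

\paragraph{Few Ties}
The easy MDP has a tie at every state after the first, while Theorem~\ref{thm:ties} allows none. It would be useful to have a measure of ties that interpolates between the two cases.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}
An algorithm that is given $T$ and has regret at most $c\log T$ can be restarted on epochs of lengths $2^{2^i}$. This gives regret $O(c\log T)$ for all $T$ at once. We therefore assume that $T$ is known when proving logarithmic bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.} Use Lemma~\ref{lem:two} with $N=2^{m/8}$, or Lemma~\ref{lem:det} with $q=2$ and $N=2^K$, and let $N\to\infty$. In both cases, for any floor $\tau\in[1/(2N),1/2]$, we have $\epsilon\le1/N$ and $K,L,D,\Lambda,C_0\le N^{o(1)}$. Hence $d,H,1/\Delta\le N^{o(1)}$. Apply Lemma~\ref{lem:trade} in one of two ways.
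\begin{itemize}
\item If $\gamma$ is withheld, take $\sigma=N^{-1/2}$ and $C_1=1$, and put $\beta=\mu/2$. Tell the algorithm $C=C_0$, which is valid for all the MDPs. The hard MDPs have gap at least $N^{-1/2-o(1)}$. Here $p\equiv1$, so the second attenuator gives deterministic transitions.
\item If $C$ is withheld, take $\sigma=1/2$ and $C_1=N$, and put $\beta=\nu$. Tell the algorithm $\gamma=\Delta/\Lambda=N^{-o(1)}$, which is valid for all the MDPs. The hard MDPs satisfy low variance with constant $N^{1+o(1)}$.
\end{itemize}
Suppose the algorithm has rate $(\mu,\nu,\alpha)$ with $\alpha<1/(1+\beta)$. Then there is $u>0$ with $\alpha u<1$ and $\beta+\alpha u<u$. At $T=\lceil N^u\rceil$, the rate gives
\[
R_T(M_0)\le N^{\alpha u+o(1)},\qquad \max_wR_T(M_w)\le N^{\beta+\alpha u+o(1)}.
\]
Since $H\epsilon+\sigma^2/C_1\le(H+1)/N$, the exponent in~\eqref{eq:trade} tends to $0$. The right side of~\eqref{eq:trade} is thus $N^{u-o(1)}$, which exceeds the left side for large $N$. This is a contradiction.

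\emph{Sufficiency.} Part 1 is Lemma~\ref{lem:budget} below. For part 4, use epochs of lengths $2^i$, $i\ge1$, and run the algorithm of that lemma in epoch $i$ with $\kappa_i=2^{\alpha i}$. The epochs with $\kappa_i\ge C/\gamma^2$ contribute $d^2HKT^\alpha$ times logarithmic factors. The other epochs contain at most
\[
\min\big\{T,\,2(C/\gamma^2)^{1/\alpha}\big\}\le2T^\alpha(C/\gamma^2)^{(1-\alpha)/\alpha}
\]
episodes. The two inequalities of the theorem say that $(1-\alpha)/\alpha\le\min\{\mu/2,\nu\}$, so the rate follows. The same argument proves part 2 with $\kappa_i=C2^{\alpha i}$, and part 3 with $\kappa_i=\gamma^{-2}2^{\alpha i}$.
\end{proof}

\subsection{Lemmas for the Lower Bound}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Take $m$ so large that $\xi\le1/8$ and $|J|\le m$. We claim that every profile is a polynomial of degree at most $2$ with
\begin{equation}\label{eq:profile}
\tfrac14\le U\le1-\xi,\qquad \max U\le(1+1/m)\min U .
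\end{equation}
This holds in round $0$. If it holds for $U$, then the last term of~\eqref{eq:bet} has absolute value at most $m(3/4)^km^2/(2\xi)=1/(16m)$. So it holds for $U'$.

It follows that $0\le F_w(z,a)\le\rho(z)$. Each $F_w(z,a)$ is a polynomial in $w$ of degree at most $k+2$, so (A2) holds with $D=(m+1)^{k+2}$.

Consider a writing step. Let $y$ be the word obtained when the agent writes the correct bit of $w$, and let $A=A(y,w)\ge1$. The other bit gives a word $y'$ with $A(y',w)=A-1$. Since $\omega(A-1)\le(1-1/m)\omega(A)$, \eqref{eq:profile} gives
\[
U(y')\,\omega(A-1)\le(1-m^{-2})\,U(y)\,\omega(A).
\]
So the correct bit is better, by at least $\rho_tm^{-k-2}/4$. Writing it leaves the word $y$ of the previous step unchanged. At the first step of a round it gives $y=w$ and the value $\rho_t(U(w)+\xi)$. This equals the value of the preceding bet, and it equals $1$ in round $0$. Hence (A1) holds, and the equation in (A3) holds for all $w$ whenever the next step is a writing step.

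It remains to check (A3) at the last writing step, where $y=x$. The average over $j$ of the larger value at the betting step is
\[
\rho_{t+1}\Big(\frac12+\frac{U(x)}{2\xi}\sum_{j\in J}\omega(j)\one[A(x,w)=j]\Big)
=\rho_t\Big(\xi+U(x)\,\omega(A(x,w))\,\one[A(x,w)\in J]\Big).
\]
This equals~\eqref{eq:write} unless $A(x,w)>3m/4$. By Hoeffding's inequality, that happens for at most an $e^{-m/8}$ fraction of the secrets.

At a betting step, the two values differ by an integer multiple of $\rho_t|J|U(x)\omega(j)$. The difference is therefore $0$ or at least $\rho_tm^{-k}/4$. Every configuration of round $t\le n-1$ has $\max\{\rho(z),\tau\}\le\rho_t$. So (A4) holds with $\Lambda=4m^{k+2}$.

Finally, $\log_2(1/(2\xi))=\Omega(\sqrt m)$ and $\tau\ge2^{-m}$, so $n=O(\sqrt m)$. We have $L=n(m+1)$, and (A5) holds with $C_0=m^n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
On $[0,K]$ the function $g$ decreases from $1$ to $1/2$. It is log-convex there, since $\ln(1+y^2)$ is convex for $y\in[0,1]$. Hence
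\begin{equation}\label{eq:logconv}
g(s)\,g(b+c)\le g(s+c)\,g(b)\qquad\text{for }0\le b\le s,\quad c\ge0,\quad s+c\le K .
\end{equation}
We claim that the potential of a configuration equals the largest potential of its successors, except possibly at a selection $(\rho,x,\emptyset)$ with $x=w$.

This is clear if the configuration does not change. In a halving step, neither part raises the potential. A part that contains $w_i$ preserves it, and both parts preserve it if $w_i\notin X_i$. At a selection, let $s=|S|$, $b=|S\setminus E|$ and $c=|E\setminus S|$, so that the potential is $\rho g(s+c)g(b)$.
\begin{itemize}
\item An action in $E\setminus S$ preserves the potential.
\item An action outside $S\cup E$ raises both arguments of $g$ by one, which lowers the potential.
\item An action in $S$ gives the potential $\rho g(s)g(b+c)$. By~\eqref{eq:logconv} this is no larger, and it is equal if $c=0$.
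\end{itemize}
So some action preserves the potential unless $S=E=\emptyset$. This proves the claim. It gives (A3) with $\epsilon=q^{-K}$, and it gives $\max_aF_w(z_1,a)=1$.

Until the scale is at most $\tau$, each round multiplies it by at most $g(1)\le1-1/(2K)$. This gives (A1). Every potential is a polynomial of degree at most $4$ in the $Kq$ indicators $\one[w_i=j]$. The span of these indicators contains the constants, so (A2) holds with $D=(Kq)^4$.

If $\rho(z)\le\tau$, all actions at $z$ have the same value. Otherwise each $F_w(z,a)$ has the form $\rho(z)g(i)g(j)$ with integers $i,j$, and so it is an integer multiple of $\rho(z)/(4K^4)$. This gives (A4). Property (A5) is immediate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trade}]
The function $p$ never increases along a transition. It equals $1$ at $z_1$, equals $1/C_1$ on $Z_L$, and is at least $1/C_1$ everywhere. Also $\rho(z)/p(z)\le1$. Both terms inside the bracket of~\eqref{eq:bonus} lie in $[0,\rho(z)]$, so $|b_w|\le1$. On $Z_L$ we have $|b_w|\le\tau C_1=\sigma$. Thus the MDPs are well defined, and their total reward lies in $[0,1]$.

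\emph{Values and gaps.} The mean reward is $\frac1{2H}+2\Delta b(s,a)$. Put $v_h=(H-h+1)/(2H)$. The sink at level $h$ has $Q^*=v_h$. In $M_w$, backward induction with~\eqref{eq:bonus} gives
\[
Q^*(z,a)=v_h+2\Delta F_w(z,a)/p(z)\qquad\text{for }z\in Z_{h-1}.
\]
At $s_1$ the safe action has value $\frac12+\Delta$, and the other actions have value $\frac12+2\Delta$. By (A4) and $p(z)\le\max\{\rho(z),\tau\}/\sigma$, every positive gap at a configuration is at least $2\Delta\sigma/\Lambda$. This number is at most $\Delta$, so it bounds all positive gaps of $M_w$. In $M_0$ we have $Q^*=v_h$ at all levels $h\ge2$, and each unsafe action at $s_1$ has gap $\Delta$.

\emph{Low variance.} Fix a deterministic $\pi$ and let $Y=V^*-V^\pi\ge0$. Level $1$ has a single state, so the condition holds there with constant $1$. In $M_0$, $Y$ vanishes at all later levels. In $M_w$ it vanishes at sinks. By (A5), the probability $m_z$ that $\pi$ reaches $z$ is $0$ or at least $p(z)/C_0\ge1/(C_0C_1)$. Therefore, at each level,
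\[
\sum_zm_zY(z)^2\le C_0C_1\sum_zm_z^2Y(z)^2\le C_0C_1\Big(\sum_zm_zY(z)\Big)^2 .
\]

\emph{Features.} The matrix $(F_w(z,a)/p(z))$ has rank at most $D$ and entries in $[0,1]$. Among its rows choose a basis of maximal volume, that is, a barycentric spanner~\cite{awerbuch2008}. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. Hence $F_w(z,a)/p(z)=\psi(z,a)^\top\chi(w)$ with $\psi(z,a),\chi(w)\in[-1,1]^D$. Define
\[
\phi(z)=\frac1{\sqrt2}\Big(1,\frac{\psi(z,1)}{\sqrt{KD}},\dots,\frac{\psi(z,K)}{\sqrt{KD}}\Big),
\]
and let $\phi=(1/\sqrt2,0)$ at $s_1$ and at the sinks. Then $\|\phi\|\le1$. Take $\theta_1^a=\sqrt2\,(Q^*(s_1,a),0)$. For $h\ge2$ take
\[
\theta_h^a=\sqrt2\,\big(v_h,\ 2\Delta\sqrt{KD}\;e_a\otimes\chi(w)\big),
\]
with $\chi(w)$ replaced by $0$ in $M_0$. These vectors realize $Q^*$. Their norms are at most $1$, because $\frac12+2\Delta\le1/\sqrt2$, $v_h\le\frac12$ and $2\Delta\sqrt K D\le\frac14$.

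\emph{Information.} Let $\Prob_0$ and $\Prob_w$ be the laws of the $T$ episodes, and let $X$ count the episodes that begin with an unsafe action. Then $R_T(M_0)=\Delta\,\E_0X$ and $R_T(M_w)\ge\Delta\,\E_w[T-X]$.

For $|x|\le1/4$, the divergence of $\mathrm{Ber}(\frac12)$ from $\mathrm{Ber}(\frac12+x)$ is $-\frac12\ln(1-4x^2)\le3x^2$. By the chain rule,
\[
\mathrm{KL}(\Prob_0\|\Prob_w)\le\frac{3}{16d^2}\,\E_0\sum b_w(z,a)^2,
\]
where the sum runs over all visits to configurations. Now average over $w$, noting that $\Prob_0$ does not depend on $w$. By (A3), each visit outside $Z_L$ contributes at most $\epsilon$ to the sum. Each visit to $Z_L$ contributes at most $\sigma^2$.

Within an episode, the process equal to $1/p(z)$ on configurations and to $0$ on sinks is a martingale under any policy. So an unsafe episode reaches $Z_L$ with probability exactly $1/C_1$. Consequently some $w$ satisfies
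\[
\mathrm{KL}(\Prob_0\|\Prob_w)\le\frac{3}{16d^2}\Big(H\epsilon+\frac{\sigma^2}{C_1}\Big)\frac{R_T(M_0)}{\Delta}\le H\Big(H\epsilon+\frac{\sigma^2}{C_1}\Big)R_T(M_0).
\]
The Bretagnolle--Huber inequality~\cite[Theorem 14.2]{lattimore2020} states that $\Prob_0(\mathcal E)+\Prob_w(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\Prob_0\|\Prob_w)}$ for every event $\mathcal E$. For $\mathcal E=\{X\ge T/2\}$ we have $R_T(M_0)+R_T(M_w)\ge\frac{\Delta T}2(\Prob_0(\mathcal E)+\Prob_w(\mathcal E^c))$. This proves~\eqref{eq:trade}.
\end{proof}

\subsection{Lemmas for the Upper Bound}
Call a state a \emph{decision state} if it has a suboptimal action. The \emph{mass} of a state under a policy is the probability that the policy reaches it.

\begin{lem}[Decision States Are Heavy]\label{lem:heavy}
Let $M\in\cls(C,\gamma)$ and let $\pi$ be deterministic. Almost surely, every decision state visited by $\pi$ has mass at least $1/C$. Moreover, $V^*(s_1)-V^\pi(s_1)$ is $0$ or at least $\gamma/C$.
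\end{lem}
\begin{proof}
Let $S$ be a set of decision states at level $h$ with $\dist_h^\pi(S)>0$. Let $\pi'$ follow $\pi$ before level $h$, take a suboptimal action on $S$, and act optimally everywhere else. At level $h$, the function $Y=V^*-V^{\pi'}$ is positive exactly on $S$. The Cauchy--Schwarz inequality and Assumption~\ref{a:var} give
\[
0<(\E Y)^2\le\dist_h^\pi(S)\,\E Y^2\le\dist_h^\pi(S)\,C\,(\E Y)^2 .
\]
So $\dist_h^\pi(S)\ge1/C$. A nonzero atomless measure has sets of arbitrarily small positive measure. Hence the restriction of $\dist_h^\pi$ to decision states consists of point masses of size at least $1/C$. The last claim follows from $V^*(s_1)-V^\pi(s_1)=\sum_h\E\,\gap(s_h,\pi(s_h))$.
\end{proof}

The next lemma is the usual determinant argument, as in~\cite{du2019,du2020}.
\begin{lem}[Potential]\label{lem:pot}
Let $0<\lambda\le1/64$, let $u_1,\dots,u_n\in\mathbb R^r$ have norm at most $1$, and let $\Sigma_i=\lambda I+\sum_{j<i}u_ju_j^\top$. If $\|u_i\|_{\Sigma_i^{-1}}\ge1$ for all $i$, then $n<2r\log_2(1/\lambda)$.
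\end{lem}
\begin{proof}
Each vector at least doubles the determinant. Comparing with the trace gives $2^n\lambda^r\le(\lambda+n/r)^r$. So $x=n/r$ satisfies $2^x\le1+x/\lambda$. If $x\ge2\log_2(1/\lambda)\ge12$, then $2^x\ge2^{x/2}/\lambda\ge(1+x)/\lambda$, a contradiction.
\end{proof}

\paragraph{The Procedure $\mathsf{Learn}(C,\gamma,\delta)$}
Put
\[
\lambda=\frac{\gamma^2}{64},\qquad B=\Big\lceil4d\log_2\frac8\gamma\Big\rceil,\qquad \zeta=\frac{\gamma}{8\sqrt B},\qquad n=\Big\lceil\frac{512\,CB}{\gamma^2}\ln\frac{24CBH^2K}{\delta}\Big\rceil .
\]
Each level $h$ keeps a list of \emph{anchor} states $s^i$ with labels $y_i^a$ for $a\in[K]$. The lists start empty. For a state $s$ at level $h$, define
\[
\Sigma_h=\lambda I+\sum_i\phi(s^i)\phi(s^i)^\top,\qquad \hat Q(s,a)=\phi(s)^\top\Sigma_h^{-1}\sum_i\phi(s^i)y_i^a .
\]
Call $s$ \emph{covered} if $\|\phi(s)\|_{\Sigma_h^{-1}}\le1$. Let $\hat\pi$ be greedy for the current $\hat Q$, with ties broken by index. For a state $s$ at level $h$ and a deterministic policy $\pi$, the routine $\mathsf{Visit}(s,\pi)$ works as follows.
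\begin{enumerate}
\item For each $a$, let $\pi^a$ follow $\pi$ before level $h$, play $a$ at level $h$, and follow a frozen copy of $\hat\pi$ afterwards. Run a batch of $n$ episodes with $\pi^a$.
\item If an uncovered state $s'$ at a level beyond $h$ occurs at least $n/(2C)$ times in the batch of some $\pi^a$, call $\mathsf{Visit}(s',\pi^a)$ for one such pair and go back to step 1.
\item Otherwise make $s$ an anchor and return. Its label $y^a$ is the average reward from level $h$ onwards, over the episodes of the batch of $\pi^a$ that visit $s$. The label is $0$ if there are no such episodes.
\end{enumerate}
$\mathsf{Learn}$ calls $\mathsf{Visit}(s_1,\pi)$ with an arbitrary $\pi$ and outputs $\hat\pi$.

\begin{lem}[Exact Learning]\label{lem:learn}
On every MDP, $\mathsf{Learn}(C,\gamma,\delta)$ uses at most $2BHKn$ episodes. If $M\in\cls(C,\gamma)$, then $V^{\hat\pi}(s_1)=V^*(s_1)$ with probability at least $1-\delta$.
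\end{lem}
\begin{proof}
A call at a level $h\ge2$ starts at an uncovered state, and $\Sigma_h$ does not change until that call returns. By Lemma~\ref{lem:pot}, each level has at most $B$ anchors. By downward induction on the level every call returns, and there are at most $BH$ calls. Each execution of step 1 starts a call or ends one. So there are at most $2BHK$ batches.

Consider one batch, conditionally on the past. Define the \emph{ideal} policy by changing $\pi^a$ to an optimal action wherever it is suboptimal beyond level $h$. Couple each episode with an ideal episode, so that the two agree until the policies first differ. Consider three events, with masses taken under $\pi^a$.
\begin{enumerate}
\item[(G1)] Every state of mass at least $1/C$ occurs at least $n/(2C)$ times.
\item[(G2)] No state of mass below $1/(8C)$ occurs at least $n/(2C)$ times.
\item[(G3)] If $s$ has mass at least $1/(8C)$, then the label computed from the ideal episodes is within $\zeta$ of $Q^*(s,a)$.
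\end{enumerate}
By a Chernoff bound, (G1) fails with probability at most $CHe^{-n/(8C)}$. With $l=\lceil n/(2C)\rceil$, (G2) fails with probability at most $H\binom nl(8C)^{1-l}\le8CH(e/4)^l$. In (G3), the state $s$ occurs at least $n/(16C)$ times except with probability $e^{-n/(64C)}$. Hoeffding's inequality then adds at most $2e^{-n\zeta^2/(8C)}$. The total is at most $12CHe^{-n\zeta^2/(8C)}$.

So with probability at least $1-\delta$, all three events hold in all batches. This is true for any MDP, and we assume it from now on. By (G2), the premise of (G3) always holds.

If the labels at level $h$ are within $\zeta$ of $Q^*$, then every covered state $s$ at that level satisfies
\begin{equation}\label{eq:pred}
|\hat Q(s,a)-Q^*(s,a)|\le\zeta\sum_i|\phi(s)^\top\Sigma_h^{-1}\phi(s^i)|+\lambda|\phi(s)^\top\Sigma_h^{-1}\theta_h^a|\le\zeta\sqrt B+\sqrt\lambda=\frac\gamma4 .
\end{equation}
Here we used $\sum_i(\phi(s)^\top\Sigma_h^{-1}\phi(s^i))^2\le\|\phi(s)\|^2_{\Sigma_h^{-1}}\le1$.

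Now let $M\in\cls(C,\gamma)$. We show by induction over time that all labels are within $\zeta$ of $Q^*$. Suppose step 3 is reached at level $h$. By Lemma~\ref{lem:heavy} and (G1), almost surely every decision state that $\pi^a$ visits beyond level $h$ is covered. By~\eqref{eq:pred} and the gap, $\pi^a$ acts optimally there. So the batch agrees with the ideal batch, and (G3) applies to the new labels.

When the first call returns, $s_1$ is an anchor and hence covered. So $a=\hat\pi(s_1)$ is optimal. The output equals the last policy $\pi^a$, which almost surely acts optimally beyond level $1$.
\end{proof}

\begin{lem}[A Fixed Exploration Budget]\label{lem:budget}
Given $\kappa\ge1$ and $T$, there is an algorithm with regret $O\big(d^2HK\kappa\log^4(dHK\kappa)\log T\big)$ on every $M\in\cls(C,\gamma)$ with $C/\gamma^2\le\kappa$.
\end{lem}
\begin{proof}
For $j=0,\dots,\lceil\log_2\kappa\rceil$, run $\mathsf{Learn}\big(2^j,\sqrt{2^{j-1}/\kappa},1/T\big)$. The total number of episodes is within the stated bound. For $j=\lceil\log_2C\rceil$ we have $2^j\ge C$ and $2^{j-1}/\kappa\le\gamma^2$. So with probability at least $1-1/T$, one of the outputs is optimal.

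Treat the outputs as arms and run UCB1 for the remaining episodes. For rewards in $[0,1]$, its expected regret is at most $\sum_i(8\Delta_i^{-1}\ln T+5\Delta_i)$, where the sum is over the arms with suboptimality $\Delta_i>0$~\cite[Theorem 1]{auer2002}. When one arm is an optimal policy, Lemma~\ref{lem:heavy} gives $\Delta_i\ge\gamma/C\ge1/\kappa$. So this phase costs $O(\kappa\log(2\kappa)\log T)$. The failure event costs at most $1$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:detlb}, \ref{thm:few} and~\ref{thm:ties}}

\begin{proof}[Proof of Theorem~\ref{thm:detlb}]
Apply Lemmas~\ref{lem:det} and~\ref{lem:trade} with $C_1=1$ and $\sigma=N^{-1/2}$. The transitions are deterministic and the parameters are as stated. Inequality~\eqref{eq:trade} gives
\[
R_T(M_0)+\max_wR_T(M_w)\ge\frac{\Delta T}4\exp\Big(-\frac{2H^2}{N}R_T(M_0)\Big).
\]
In part 1 the right side is at least $\Delta T/(4e)\ge\Delta T/12$, and the claim follows. For part 2, suppose that $R_T(M_0)\le(1-c)\frac{N}{2H^2}\ln T$ for some $c>0$ and infinitely many $T$. For those $T$ the right side is at least $\Delta T^c/4$, while the left side is at most $T^{o(1)}$. This is a contradiction.
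\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $\Theta$ start as the set of all $\theta=(\theta_h^a)$ with $\|\theta_h^a\|\le1$. Write $f_\theta(s,a)=\phi(s)^\top\theta_h^a$, with $f_\theta=0$ beyond level $H$, and write $V_\theta=\max_af_\theta(s_1,a)$. For a pair $e=(s,a)$ with successor $s'$ and mean reward $r(e)$, put
\[
y_{a'}(e,\theta)=f_\theta(s,a)-r(e)-f_\theta(s',a')\in[-3,3],\qquad \mathrm{res}(e,\theta)=\min_{a'}y_{a'}(e,\theta).
\]
The true parameter has all residuals equal to $0$. Along the path of the greedy policy $\pi_\theta$, the residuals of $\theta$ sum to $\Gamma=V_\theta-V^{\pi_\theta}(s_1)\le1$.

Each $y_{a'}/3$ is the inner product of $(1,\theta)$ with a vector of norm at most $1$. Hence
\[
\prod_{a'\in[K]}\frac{y_{a'}(e,\theta)}3=u(e)^\top v(\theta),\qquad v(\theta)=(1,\theta)^{\otimes K},\qquad\|u(e)\|\le1 .
\]
These vectors have dimension $D_*=(dHK+1)^K$, and $\|v(\theta)\|^2\le(HK+1)^K$. For $0<x\le1$ put
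\[
c_x=\Big(\frac x{3H}\Big)^K,\qquad\lambda_x=\frac{c_x^2}{64(HK+1)^K},\qquad B_x=\Big\lceil2D_*\log_2\frac1{\lambda_x}\Big\rceil,\qquad\zeta_x=\frac{c_x}{\sqrt{2B_x}} .
\]
Let $\iota=\ln(2(H+1)T^3)$ and $\mathrm{rad}(t)=\sqrt{\iota/(2t)}$. The algorithm repeats the following phase.
\begin{enumerate}
\item Choose $\theta\in\Theta$ maximizing $V_\theta$, and play $\pi_\theta$ repeatedly. After $t$ episodes of the phase, let $\hat\Gamma$ be $V_\theta$ minus their average total reward.
\item The first time that $\hat\Gamma>3\,\mathrm{rad}(t)$, label the phase with the largest integer power of two $x\le2\hat\Gamma/3$.
\item Continue until $\mathrm{rad}(t)\le\zeta_x$. Keep only those $\theta'\in\Theta$ whose residuals on the path, computed with the average rewards of this phase, have absolute value at most $\zeta_x$.
\end{enumerate}
If $\Theta$ becomes empty, act arbitrarily.

By Hoeffding's inequality, with probability at least $1-1/T$, the $H$ average rewards and their sum are within $\mathrm{rad}(t)$ of their means, in all phases and for all $t$. Assume this event, whose complement costs at most $1$. The true parameter is then never removed, so $V_\theta\ge V^*(s_1)$ in every phase. Also, every label satisfies $\Gamma/4\le x\le\Gamma$.

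We claim that fewer than $B_x$ phases with label $x$ are completed. Otherwise let $\theta_1,\dots,\theta_{B_x}$ be the parameters of the first $B_x$ of them. The path of $\theta_i$ contains a pair $e_i$ with $\mathrm{res}(e_i,\theta_i)\ge x/H$, so $u(e_i)^\top v(\theta_i)\ge c_x$. For $j<i$, step 3 gives $|\mathrm{res}(e_j,\theta_i)|\le2\zeta_x$, so $|u(e_j)^\top v(\theta_i)|\le\zeta_x$. With $\Sigma_i=\lambda_xI+\sum_{j<i}u(e_j)u(e_j)^\top$, we get
\[
\|v(\theta_i)\|_{\Sigma_i}^2\le c_x^2/64+B_x\zeta_x^2\le c_x^2 .
\]
The Cauchy--Schwarz inequality gives $\|u(e_i)\|_{\Sigma_i^{-1}}\ge1$ for all $i$. This contradicts Lemma~\ref{lem:pot}.

A phase whose policy is optimal causes no regret. In any other phase $\Gamma\ge V^*(s_1)-V^{\pi_\theta}(s_1)\ge\gamma$. Such a phase is labeled by the time $\mathrm{rad}(t)<\gamma/4$, and its label is at least $\gamma/4$. So it lasts $O(\iota/\gamma^2+\iota/\zeta_x^2)$ episodes. There are $O(\log(2/\gamma))$ such labels, and each has $B_x,1/\zeta_x\le(dHK/\gamma)^{O(K)}$. Summing over these phases, including a last unfinished one, proves the theorem.
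\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
The algorithm works in stages $j=1,2,\dots$. Stage $j$ runs $\mathsf{Learn}(2^j,2^{-j},T^{-2})$ from scratch and then plays its output repeatedly. Call a state \emph{clear} if it is covered and its largest estimate $\hat Q$ exceeds all its other estimates by more than $2^{-j}/2$. The stage is abandoned in two cases:
\begin{itemize}
\item $\mathsf{Visit}$ reaches step 3 at level $h$, and one of its $K$ current batches contains a state beyond level $h$ that is not clear;
\item an episode played with the output contains a state that is not clear.
\end{itemize}
With probability at least $1-1/T$, events (G1)--(G3) hold in all stages, whether or not the guessed parameters are valid. Assume this.

In each stage, every label that is added is within $\zeta$ of $Q^*$. Indeed, suppose this holds for the earlier labels. Then~\eqref{eq:pred} holds with $2^{-j}$ in place of $\gamma$, so $\hat\pi$ is optimal at every clear state. A batch that supplies a label therefore agrees with its ideal batch, and (G3) applies. It follows that every episode played with the output uses only optimal actions, except possibly the one that ends the stage. So the sum of the gaps in stage $j$ is at most $\poly(d,H,K,2^j)\log T$.

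Finally, suppose $2^j\ge\max\{C,2/\gamma\}$. Every state is a decision state. By Lemma~\ref{lem:heavy} and (G1), as in the proof of Lemma~\ref{lem:learn}, all the states tested in the two cases above are almost surely covered. By~\eqref{eq:pred}, the largest estimate at such a state leads by at least $\gamma-2^{-j}/2>2^{-j}/2$. So these states are clear, and the stage is never abandoned. Summing over the stages up to the first such $j$ proves the theorem.
\end{proof}

\end{document}
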